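# Optimum Deterministic Sampling for Level Set Estimation of a Gauss–Markov Process Under a Power Constraint

Claude

*Autonomous unpublished manuscript*

***Abstract*—Level set estimation (LSE) asks for the times at which a signal exceeds a threshold. We study it for a stationary Gaussian process with exponential covariance, observed through noisy samples that each cost a positive hardware energy plus a transmission energy. Wang, Wu, Yang and Lin computed the LSE error probability of uniform sampling in this model. We determine the minimum long-run error probability over all deterministic choices of sampling times and energies under an average power constraint. There is a single critical power. At or above it, uniform sampling is optimal and the optimum period is unique. Below it, every uniform schedule is strictly suboptimal, the minimum error is exactly affine in the power, and the minimum is attained by alternating sleep with uniform bursts. The critical power is zero if and only if the threshold equals the mean of the process, and it tends to infinity with the threshold. We also prove that the closed-form error bound of Wang et al. has exactly one stationary point, which they had observed numerically.**

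## I. Introduction

Many monitoring tasks, such as detecting an occupied radio channel or an unsafe gas concentration, only require knowing when a signal is above a threshold. This is the level set estimation (LSE) problem. A wireless sensor with a limited energy supply must then decide when to sample and how much energy to spend sending each sample to a fusion center (FC).

The closest work is that of Wang, Wu, Yang and Lin [1], continued in [2]. For a Gaussian process with exponential covariance, they show that thresholding the posterior mean is optimal. Their main theorem [1, Theorem 3] gives the exact error probability of equally spaced samples with equal energies. They select the period by minimizing an upper bound, and report from numerical experiments that this bound is quasi-convex. Nonuniform schedules are not treated in [1], and uniqueness of the best period is not proved. A separate line of work selects samples adaptively [3], [4].

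Optimal schedules are known for several other objectives. For noiseless samples and squared error, equal spacing is the best deterministic choice in causal estimation [5] and in kriging [6]. Dance and Silander [7] prove that variance-threshold policies are optimal for discrete-time filtering with two observation qualities. Sung, Tong and Poor [8] find that, in low-SNR detection, it can pay to leave part of a field unobserved. Immorlica, Kash and Lucier [9] study filtering of a random walk with a truncated squared loss. They prove that on–off sampling is asymptotically optimal when there is no fixed sampling cost, and obtain a factor-two approximation when there is one. The idea of using longer and longer bursts is already in [9]. These results do not cover the setting of [1], which combines misclassification loss, smoothing, a fixed cost and variable energies.

In this paper, we solve the design problem of [1] over all deterministic schedules, for every threshold, every power and every positive hardware energy. The main result is Theorem 3. It shows that the optimized formula of [1] is the true minimum at or above a critical power, and it gives the strictly smaller minimum below that power. Schedules that depend on the observations are not considered.

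The proof has two parts. We first cut the posterior precision of an arbitrary schedule into monotone arcs, and use Abel's classical inversion to dominate each arc by a mixture of uniform schedules. This gives a lower bound on every finite horizon. We then show that the best uniform schedule is unique for given prices of time and energy. That step adapts the log-concavity mechanism behind Ibragimov's unimodality theorem [10] to an integral with a free endpoint.

## II. System Model

**Assumptions 1** *The signal and the channel are those of [1].*

1. *$x(t)$ is a zero-mean Gaussian process with $\mathbb E[x(t)x(t')]=\rho^{|t-t'|}$, where $0<\rho<1$.*
2. *A schedule consists of times $t_i\ge0$ and energies $E_i\ge 0$, fixed in advance, with finitely many samples in each bounded interval. The FC observes $y_i=\sqrt{E_i}\,x(t_i)+\xi_i$. The $\xi_i\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are independent of each other and of $x$.*
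3. *Sample $i$ consumes energy $E_c+E_i$, where $E_c>0$.*

We rescale time so that the covariance is $e^{-|t-t'|}$. For a power budget $P_0>0$, put
$$\varepsilon_i=\frac{E_i}{\sigma^2},\qquad c=\frac{E_c}{\sigma^2},\qquad P=\frac{P_0}{\sigma^2\ln(1/\rho)}.$$

Fix a threshold $\gamma\in\mathbb R$. From the samples in $[0,T]$, the FC estimates the set $\{t\in[0,T]:x(t)>\gamma\}$. Let $\mathcal E(T)$ be the expected length of the symmetric difference between this set and its estimate. We seek
$$\mathcal J^*(P)=\inf\ \liminf_{T\to\infty}\frac{\mathcal E(T)}{T}\quad\text{s.t.}\quad\limsup_{T\to\infty}\frac1T\sum_{t_i\le T}(c+\varepsilon_i)\le P,\tag{1}$$
where the infimum is over all schedules and estimators.

The *uniform schedule* $(d,\varepsilon)$ has $t_i=id$ and $\varepsilon_i=\varepsilon$. Let $\mathcal J_{\rm u}(P)$ be the value of (1) over uniform schedules. This is the problem of [1]. Extra energy cannot hurt, so there we may take $\varepsilon=Pd-c$.

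## III. Level Set Estimation With Arbitrary Sampling

In this section, we express the error of any schedule through its posterior precision, and then bound it using uniform schedules only.

### A. LSE Error Probability

Let $v(t)$ be the posterior variance of $x(t)$ given the samples in $[0,T]$, and let $u(t)=1/v(t)\ge1$. Write $Q_\gamma=Q(|\gamma|)$, where $Q$ is the Gaussian tail function. Define the *LSE gain*
$$G(u)=\frac1\pi\int_{(u-1)^{-1/2}}^\infty\frac{e^{-\gamma^2(1+\varsigma^2)/2}}{1+\varsigma^2}\,d\varsigma.\tag{2}$$
It increases strictly from $G(1)=0$ to $G(\infty)=Q_\gamma$, the latter by Craig's formula [11]. The first lemma restates the calculation of [1], which does not need uniform sampling.

**Lemma 1** *The minimum of $\mathcal E(T)$ over estimators is $Q_\gamma T-\int_0^TG(u(t))\,dt$.*

*Proof:* The posterior of $x(t)$ is $\mathcal N(\hat m,v)$ with $\hat m\sim\mathcal N(0,1-v)$. The best decision compares $\hat m$ with $\gamma$. As computed in [1, eqs. (25)–(27)], its error probability is
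$$\mathbb E\,Q\Big(\frac{|\gamma-\hat m|}{\sqrt v}\Big)=\frac1\pi\int_0^{\pi/2}\Big[1+\frac{1-v}{v\sin^2\vartheta}\Big]^{-1/2}\exp\Big(\frac{-\gamma^2/2}{1-v\cos^2\vartheta}\Big)d\vartheta .$$
The substitution $\varsigma/\sqrt{1+\varsigma^2}=\sqrt v\cos\vartheta$ turns this into $Q_\gamma-G(1/v)$. ■

For $h\ge1$, define
$$s_h(u)=\sqrt{u^2-2hu+1},\qquad u\ge U(h):=h+\sqrt{h^2-1}.$$

**Lemma 2** *Consider a nonempty finite set of samples with distinct times and positive energies. Then $u$ is continuous, $u>1$, and $s=u'/(2u)$ has the following properties.*

1. *On each interval without samples, $s$ increases strictly, and $|s|=s_h(u)$ for a constant $h\ge1$.*
2. *At $t_i$, $s$ jumps by $-2\varepsilon_i$.*
3. *$s>0$ before the first sample, and $s<0$ after the last.*

*Proof:* Let $1+z_+(t)$ and $1+z_-(t)$ be the precisions of $x(t)$ given the samples before and after $t$, respectively. The Markov property gives the two-filter formula $u=1+z_++z_-$ (cf. [12]). Between samples, the forward variance $V=1/(1+z_+)$ satisfies $V'=2(1-V)$. Together with time reversal, this gives
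$$z_\pm'=\mp2z_\pm(1+z_\pm).\tag{3}$$
At $t_i$, $z_\pm$ jumps by $\pm\varepsilon_i$. It follows that $s=z_--z_+$, that $s'>0$, and that $h=1+2z_+z_-/u$ is constant between samples. Expanding gives $s^2=u^2-2hu+1$. Finally, $z_+=0$ before the first sample and $z_-=0$ after the last. ■

For the uniform schedule $(d,\varepsilon)$, set
$$u_0=\sqrt{1+2\varepsilon\coth d+\varepsilon^2},\qquad h=\frac{1+\varepsilon\coth d}{u_0}.\tag{4}$$
This is a smooth bijection from $(0,\infty)^2$ onto $\{h>1,\ u_0>U(h)\}$, with inverse $\varepsilon=s_h(u_0)$, $\coth d=(hu_0-1)/\varepsilon$. The steady-state variance of [1, Theorem 2] becomes
$$v(t)=h-\sqrt{h^2-1}\,\cosh(2t-d),\qquad0\le t\le d.\tag{5}$$
Indeed, with this $v$, the functions $z_\pm=(u-1\mp s)/2$ solve (3) periodically with jumps $\pm\varepsilon$. The precision falls from $u_0$ to $U(h)$ and then returns to $u_0$.

Define the gain per period by
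$$\Phi(d,\varepsilon)=\int_0^dG(1/v(t))\,dt .$$
The error probability in [1, Theorem 3] is $Q_\gamma-\Phi/d$. We will use two further facts.

First, $\Phi\le\min\{1,\ dG(u_0)\}$. The bound $\Phi\le 1$ follows from $G(1/v)\le\frac12\sqrt{1-v}$ and
$$1-v\le\frac{z_+}{1+z_+}+\frac{z_-}{1+z_-}\le e^{-2t}+e^{-2(d-t)}.$$

Second, a run of $j$ uniform periods has total gain $j\Phi+o(j)$, uniformly in the samples outside the run. This holds because differences of filter variances contract by $e^{-2t}$ over a gap of length $t$, and the update $V\mapsto V/(1+\varepsilon V)$ is 1-Lipschitz.

### B. A Lower Bound for All Schedules

For prices $\theta\ge0$ and $\eta>0$, define
$$K(d,\varepsilon)=\Phi(d,\varepsilon)-\theta d-\eta\varepsilon .$$
For $h\ge 1$ and $U(h)\le u_1<u_2$, define the value of an arc by
$$A(h;u_1,u_2)=\int_{u_1}^{u_2}\frac{G(u)-\theta}{u\,s_h(u)}\,du-\eta\,[s_h(u_2)-s_h(u_1)].\tag{6}$$
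Since $|dt|=|du|/(2us_h(u))$, we have $K=A(h;U(h),u_0)$. We denote this value by $K[h,u_0]$.

**Lemma 3** *Let $u_1>U(h)$, $Y(u)=(u+1/u)/2$ and $Y_j=Y(u_j)$. There is a positive measure $\nu$ on $(Y_1,Y_2)$, of mass less than one, such that*
$$A(h;u_1,u_2)\le\int K[h',u_2]\,\nu(dh').$$

*Proof:* We have $s_h(u)^2=2u(Y(u)-h)$, so $Y_1>h$. Let $\nu$ be the restriction to $(Y_1,Y_2)$ of the probability measure
$$\frac1\pi\sqrt{\frac{Y_1-h}{h'-Y_1}}\ \frac{dh'}{h'-h},\qquad h'>Y_1 .$$
The substitution $h'=Y_1+(Y-Y_1)\sin^2\vartheta$ gives, for $Y_1<Y\le Y_2$,
$$\int_{Y_1}^{Y}\frac{\nu(dh')}{\sqrt{Y-h'}}=\frac1{\sqrt{Y-h}}.\tag{7}$$
By Fubini's theorem, the integral terms of $A(h;u_1,u_2)$ and of $\int K[h',u_2]\,\nu(dh')$ are therefore equal. For the energy terms, integrating (7) over $Y$ gives
$$\int s_{h'}(u_2)\,\nu(dh')=\sqrt{2u_2}\big(\sqrt{Y_2-h}-\sqrt{Y_1-h}\big)\le s_h(u_2)-s_h(u_1).\quad■$$

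**Theorem 1** *Suppose that $K(d,\varepsilon)\le\eta c$ for all $d,\varepsilon>0$. Then every deterministic schedule satisfies, for every $T$,*
$$\int_0^TG(u(t))\,dt\le\theta T+\eta\sum_{t_i\le T}(c+\varepsilon_i).\tag{8}$$
*The same holds if (2) is replaced throughout by any bounded measurable $G$ with $G(1)=0$.*

*Proof:* Merge simultaneous samples and delete those of zero energy. This preserves $u$ and does not increase the cost. Let $j$ samples remain. The case $j=0$ is trivial.

Cut $[0,T]$ at the samples and at the zeros of $s$. By Lemma 2, there are at most $2j$ pieces, and $u$ is strictly monotone on each. On a piece, $2\int(G-\theta)\,dt$ minus $\eta$ times the increase of $s$ equals an arc value (6). This value is at most $\eta c$, by the hypothesis if $u_1=U(h)$ and by Lemma 3 otherwise. The increases of $s$ add up to
$$2\sum_i\varepsilon_i+s(T+)-s(0-)\le2\sum_i\varepsilon_i .$$
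Summing over the pieces and dividing by two proves (8). ■

## IV. Optimal Sampling

Theorem 1 leaves open the possibility that several different uniform schedules must be mixed. In this section we rule this out, and then identify the optimum.

### A. Uniqueness at Fixed Prices

In this subsection, $G$ is either the LSE gain (2) or the *mean squared error (MSE) gain* $G(u)=1-1/u$. The latter is needed in Section V. We assume that
$$\theta>0,\quad\text{or}\quad\theta=0\text{ and }G\text{ is the LSE gain with }\gamma\ne0.\tag{9}$$

For $u>1$, use the coordinate $w=\ln(Y(u)-1)\in\mathbb R$, and put
$$\tau=\frac{u-1}{u+1},\quad\omega=\frac{1+\tau}2,\quad\bar\omega=\frac{1-\tau}2,\quad q=\frac{1-\tau^2}2,\quad\zeta=\frac{u-1}2,\quad k=\tau\zeta=\zeta-\tau.$$
With $D=d/dw=u\tau\,d/du$, direct calculation gives
$$D\tau=\tau q,\quad D\zeta=\omega\zeta,\quad D\omega=\tfrac12\tau q,\quad Dq=-\tau^2q,\quad q-\bar\omega=\tau\bar\omega,\quad\omega-q=\tau\omega .$$
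Define the following functions of $w$:
$$R=\frac{G-\theta}{\eta},\qquad f=\frac R{u+1},\qquad g=f-\zeta.$$

Describe a uniform schedule by $a=\ln(h-1)\in\mathbb R$ and $b=w(u_0)-a>0$. Let $p(r)=\sqrt{1-e^{-r}}$. At $w=a+r$ we have $s_h=(u-1)p$, so that
$$\frac{du}{us_h}=\frac{dr}{(u+1)p},\qquad ds_h=\frac{\zeta+kp^2}{p}\,dr .$$
Therefore
$$\frac K\eta=\int_0^b\frac{g(a+r)-k(a+r)p(r)^2}{p(r)}\,dr.\tag{10}$$

On the half-line where $R>0$, set
$$N=D\ln R,\qquad M=-DN,\qquad n=D\ln f=N-\tau\omega.$$
Then
$$Dn=-M-\tau q(\tfrac12+\tau).\tag{11}$$

**Lemma 4** *We have $M\ge0$. If $\bar\omega\le n\le\omega$, then $M\ge n(n-\bar\omega)$.*

*Proof:* For the MSE gain, $DG=\tau/u$, so $M=N(N-q+\tau)\ge N(N-\bar\omega)$. Both claims follow from $N\ge DG/G=\bar\omega$ and $N\ge n$.

For the LSE gain, put $\varphi=(u-1)^{-1/2}$, $\beta=\gamma^2\varphi^2$ and $X=-\varphi\,\partial_\varphi\ln R$. Differentiating (2) and using $D\varphi=-\omega\varphi/2$ gives
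$$\varphi\,\partial_\varphi X=X\Big(1+X-\beta-\frac2u\Big),\qquad N=\frac{\omega X}2,\qquad\frac MN=\frac\omega2(X-\beta-1+2\tau).\tag{12}$$

Suppose first that $\theta=0$. The substitution $\varsigma=\varphi\sqrt{1+2r}$ gives
$$\frac1X=\int_0^\infty e^{-\beta r}(1+2r)^{-1/2}(1+2r/u)^{-1}\,dr.$$
The derivative of this integrand integrates to $-1$. Hence
$$X-\beta=\mu(\beta,u):=\mathbb E\Big[\frac1{1+2r}+\frac2{u+2r}\Big]>0,\tag{13}$$
where $r$ has density proportional to the integrand.

Raising $\beta$ or lowering $u$ multiplies this density by a decreasing function of $r$. The bracket in (13) decreases in both $r$ and $u$. Thus $\mu$ increases in $\beta$ and decreases in $u$. In particular,
$$X-\beta\ge\mu(0,u)=\frac{\varphi}{(1+\varphi^2)\arctan(1/\varphi)}\ge\frac1u\ge1-2\tau.\tag{14}$$
The same monotonicity gives $\partial_\varphi(X-\beta)\ge0$. By (12), this is equivalent to
$$\beta\le X\Big(1-\frac{1+2/u}{X+2}\Big).\tag{15}$$
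Taking $\theta>0$ increases $X$ and leaves $\beta$ and $u$ unchanged. So $X-\beta\ge1-2\tau$ and (15) hold for all $\theta\ge0$.

The first of these inequalities gives $M\ge0$. The second gives
$$\frac MN\ge\frac14\Big[\frac{(3-\tau)N}{N+\omega}-(1+\tau)(1-2\tau)\Big].\tag{16}$$
We claim that the right side is at least $(n-\bar\omega)/(1+\tau)$ for $n\in[\bar\omega,\omega]$. For fixed $\tau$ it is concave in $n$, so it suffices to check the endpoints.

- At $n=\bar\omega$, we have $N\ge\frac12$, so $N/(N+\omega)\ge1/(2+\tau)$. The claim follows from $3-\tau\ge(2+\tau)(1+\tau)(1-2\tau)$.
- At $n=\omega$, the right side equals $(1+\tau)(1+2\tau+2\tau^2)/(8+4\tau)$. The claim reduces to $1-4\tau+3\tau^2+6\tau^3+2\tau^4\ge0$. For $\tau\le\frac13$, use $1-4\tau+3\tau^2=(1-\tau)(1-3\tau)$. For $\tau\ge\frac13$, write the polynomial as $(1-2\tau)^2+\tau^2(6\tau-1)+2\tau^4$.

Since $N\ge(1+\tau)n$ when $n\le\omega$, the lemma follows. ■

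**Lemma 5** *If $I=\{w:g(w)>0\}$ is nonempty, then it is a bounded interval $(w_-,w_+)$ on which $g$ is log-concave. There is $w_*\in I$ such that $\chi=g/k$ satisfies $D\chi>0$ on $(w_-,w_*)$ and $D\chi<0$ on $(w_*,w_+)$.*

*Proof:* For $\lambda\ge0$, let $L_\lambda=\ln f-\ln(\zeta+\lambda k)$. The second logarithmic derivative of a sum is at least the smaller of those of its terms. Therefore $D^2\ln(\zeta+\lambda k)\ge\tau q(\frac12-\tau)$, and (11) gives $D^2L_\lambda\le-\tau q<0$.

It follows that $I=\{L_0>0\}$ is an interval. Both factors of $g=f(1-e^{-L_0})$ are log-concave on it. The interval is bounded because $g<0$ for large $u$ and, by (9), for $u$ near 1.

Suppose that $D\chi=0$ at a point of $I$ where $\chi=\lambda$. Then $L_\lambda$ and $DL_\lambda$ both vanish there, so $\chi<\lambda$ everywhere else in $I$. Hence $\chi$ has at most one critical point. It vanishes at both ends of $I$, which proves the last claim. ■

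The next inequality is the central step.

**Lemma 6** *Let $a\in I$ and suppose that $\ell=Dg(a)/g(a)\ge0$. For every $r>0$ with $a+r\in I$,*
$$\Delta(r):=(D-\ell)g(a+r)+p(r)^2\,(D-\ell)k(a+r)<0 .$$

*Proof:* Since $\Delta(0)=0$, it suffices to show that $\Delta'<0$ at every zero $r\ge0$. Evaluate all functions at $a+r$, and put $\Pi=p(r)^2$, so that $\Pi'=1-\Pi$. Because $k=\zeta-\tau$, the equation $\Delta=0$ says
$$S:=f(n-\ell)=(1-\Pi)\zeta(\omega-\ell)+\Pi\tau(q-\ell).\tag{17}$$
As $f>\zeta>\tau$, this makes $n$ a convex combination of $\ell$, $\omega$ and $q$. Differentiation gives
$$\begin{aligned}\Delta'={}&nS+fDn-(1-\Pi)\zeta\big[\omega(\omega-\ell)+\tfrac12\tau q\big]\\&-\Pi\tau\big[q(q-\ell)-\tau^2q\big]+(1-\Pi)\tau\zeta(\omega+q-\ell).\end{aligned}$$
Using (11), (17), $f>\zeta$ and $\tau=(1-\tau)\zeta$, we obtain
$$\Delta'\le(n-\bar\omega)S-fM+\Pi\tau^2\bar\omega(\ell-q)-\zeta\tau q\big[(1-\Pi)\tau+\Pi(\tfrac12+\tau^2)\big].\tag{18}$$

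Suppose that $\ell>\omega$. Then $n\ge q$ and $S\le-\Pi\tau(\ell-q)\le0$. Hence $(n-\bar\omega)S\le-\Pi\tau^2\bar\omega(\ell-q)$, and the right side of (18) is negative.

Suppose that $0\le\ell\le\omega$, so that $n\le\omega$. If $n<\ell$, then $n\ge q\ge\bar\omega$ and $(n-\bar\omega)S\le0$. If $n\ge\ell$, then $0\le S\le fn$, and Lemma 4 gives $(n-\bar\omega)S\le fM$. Either way, the first two terms of (18) have a nonpositive sum. The third term is at most
$$\Pi\tau^2\bar\omega(\omega-q)=\tfrac12\Pi\tau^3q\le\tfrac12\Pi\zeta\tau q .$$
So the right side of (18) is again negative. ■

**Theorem 2** *Assume (9) and $\sup K>0$. Then $K$ has exactly one maximizer in $(0,\infty)^2$. For the MSE gain, $K$ has no other critical point.*

*Proof:* **Existence.** The integrand of (10) is negative when $r>0$ and $a+r\notin I$, so $I$ is nonempty.

Suppose that $a<w_-$ and $K>0$. Deleting the part of the integral with $a+r<w_-$ increases its value and leaves an arc. By Lemma 3, $K$ is then strictly below the supremum over $a>w_-$. If $a\ge w_+$, then $K<0$. If $a<w_+<a+b$, reducing $b$ increases $K$.

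The supremum is therefore attained on the compact triangle $w_-\le a\le a+b\le w_+$, and only there. Every maximizer has $b>0$ and is a critical point.

**Critical points.** The condition $\partial_bK=0$ reads
$$\chi(a+b)=p(b)^2,\tag{19}$$
which forces $a+b\in I$. Also,
$$\eta^{-1}\partial_aK=\int_0^b\frac{Dg(a+r)-p(r)^2Dk(a+r)}{p(r)}\,dr.\tag{20}$$
Under (19), integration by parts shows that (20) equals
$$\Psi(a,b):=-\frac{g(a)}{p(b)}+\int_0^b\Big[\frac{g(a+r)-g(a)}{p(r)^2}+k(a+r)\Big]p'(r)\,dr.\tag{21}$$

If $g(a)\le0$ and $g\ge g(a)$ on $[a,a+b]$, then $\Psi>0$. This excludes $a=w_-$, so every maximizer has $a\in I$.

For the MSE gain, the same observation excludes all critical points with $a\le w_-$. Indeed, $(u+1)g=R-(u^2-1)/2$ is then concave in $u$, nonpositive at $a$ and positive at $a+b$. It is thus at least its value at $a$ throughout $[a,a+b]$, and so is $g$.

It remains to show that at most one critical point has $a\in I$. Any such point satisfies
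$$a+b>w_*.\tag{22}$$
Otherwise $\chi$, $k$ and $g$ all increase on $[a,a+b]$. Then (19) gives $g(a)\le k(a)p(b)^2$, and hence $\Psi>-k(a)p(b)+k(a)p(b)=0$.

**Uniqueness.** By (19), a critical point is determined by $m=a+b$, through
$$b(m)=-\ln(1-\chi(m)),\qquad a(m)=m-b(m).$$
Suppose that two critical points with $a\in I$ correspond to $m_1<m_2$. By (22), $b'(m)<0$ and $a'(m)>0$ on $[m_1,m_2]$, so $a(m)\in I$ there. Put $\psi(m)=\Psi(a(m),b(m))$.

At any zero of $\psi$, we have $\ell=Dg(a)/g(a)>0$. Otherwise log-concavity would give $Dg\le0$ on $[a,a+b]$, and (20) would be negative. Lemma 6 now yields
$$\partial_a\Psi=\partial_a\Psi-\ell\Psi=\int_0^b\Delta(r)\frac{p'(r)}{p(r)^2}\,dr<0 .$$
Moreover,
$$\partial_b\Psi=\Big[\frac{g(a+b)}{p(b)^2}+k(a+b)\Big]p'(b)>0 .$$
Hence $\psi'<0$ at every zero of $\psi$ in $[m_1,m_2]$. Such a function cannot have two zeros. ■

### B. Optimum Sampling Schedule

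We return to the LSE gain. Define the best gain per unit energy by
$$\eta^*=\sup_{d,\varepsilon>0}\frac{\Phi(d,\varepsilon)}{c+\varepsilon}\in(0,1/c].\tag{23}$$

Algorithm 1 runs a given uniform schedule for part of the time. It uses energy at most $PT$ by every time $T$. By the estimate for long runs in Section III-A, its error probability converges to $Q_\gamma-P\Phi/(c+\varepsilon)$.

**Algorithm 1** Duty-cycled sampling

1. Input: $d$, $\varepsilon$ and $P\le(c+\varepsilon)/d$. Set $\alpha=Pd/(c+\varepsilon)$.
2. For $j=1,2,\dots$: sleep for time $(1/\alpha-1)jd$, and then take a sample of energy $\varepsilon$ at the end of each of $j$ consecutive periods of length $d$.
3. Output at time $T$: the set of $t\le T$ at which the posterior mean exceeds $\gamma$.

**Theorem 3** *Under Assumptions 1, there is a finite critical power $P^*=P^*(\gamma,c)\ge0$ with the following properties, for $P>0$.*

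1. *$P^*=0$ if and only if $\gamma=0$. If $\gamma\ne0$, the supremum (23) is attained at a unique pair $(d^*,\varepsilon^*)$, and $P^*=(c+\varepsilon^*)/d^*$.*
2. *If $P\ge P^*$, uniform sampling is optimal among all deterministic schedules:*
$$\mathcal J^*(P)=\mathcal J_{\rm u}(P)=Q_\gamma-\max_{d>c/P}\frac{\Phi(d,Pd-c)}d .$$
*The maximizing period is unique.*
3. *If $P<P^*$, then*
$$\mathcal J^*(P)=Q_\gamma-\eta^*P<\mathcal J_{\rm u}(P).$$
*Algorithm 1 attains this value with $(d^*,\varepsilon^*)$ and duty factor $\alpha=P/P^*$.*
4. *For every finite $T$, any deterministic schedule with $\sum_{t_i\le T}(c+\varepsilon_i)\le PT$ has $\mathcal E(T)\ge T\mathcal J^*(P)$.*

*Proof:* **The price curve.** For $0<\eta<\eta^*$, define
$$\theta(\eta)=\sup_{d,\varepsilon>0}\frac{\Phi(d,\varepsilon)-\eta(c+\varepsilon)}d>0.\tag{24}$$
This function is finite and convex, hence continuous.

Any point at which the ratio is at least $\theta(\eta)/2$ has $\varepsilon\le1/\eta$ and $\eta c/Q_\gamma\le d\le2/\theta(\eta)$. It also has $dG(u_0)\ge\eta c$, which keeps $\varepsilon$ away from zero. These points lie in a compact subset of $(0,\infty)^2$, locally uniformly in $\eta$, so the supremum is attained.

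At prices $(\theta(\eta),\eta)$ we thus have $\max K=\eta c$, and the maximizers of $K$ are those of (24). By Theorem 2, there is only one, $(d_\eta,\varepsilon_\eta)$. By compactness, it is continuous in $\eta$.

Let $P_\eta=(c+\varepsilon_\eta)/d_\eta$. Adding the optimality inequalities for two values of $\eta$ shows that $P_\eta$ is nonincreasing. Define
$$P^*=\lim_{\eta\uparrow\eta^*}P_\eta .$$

As $\eta\downarrow0$, we have $\theta(\eta)\to\sup\Phi/d=Q_\gamma$, where the supremum is approached with $\varepsilon=1$ and $d\to0$. Hence $G(u_0)\ge\Phi(d_\eta,\varepsilon_\eta)/d_\eta\to Q_\gamma$. So $u_0\to\infty$, while $d_\eta$ stays bounded because $\Phi\le1$. Since $u_0^2\le(1+P_\eta d_\eta)^2+2P_\eta$, it follows that $P_\eta\to\infty$.

**Powers above $P^*$.** By continuity, every $P>P^*$ equals some $P_\eta$. Lemma 1 and Theorem 1 bound the error probability below by $Q_\gamma-\theta(\eta)-\eta P$, both in (1) and on every finite horizon. The schedule $(d_\eta,\varepsilon_\eta)$ attains this value in (1). Any other uniform schedule of power $P$ attaining it would be a second maximizer of (24). This proves parts 2 and 4 for $P>P^*$.

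**The critical power.** We claim that $P^*>0$ if and only if (23) is attained.

If $(d,\varepsilon)$ attains (23), it maximizes the ratio in (24) at $\eta=\eta^*$. The monotonicity argument then gives $P^*\ge(c+\varepsilon)/d>0$. Conversely, if $P^*>0$, then $d_\eta\le(c+1/\eta)/P^*$. The points $(d_\eta,\varepsilon_\eta)$ therefore stay in a compact set as $\eta\uparrow\eta^*$. Any limit point attains (23) and has power $P^*$.

Let $\gamma\ne0$. At prices $(0,\eta^*)$ we have $\sup K=\eta^*c$, because $\varepsilon$ is bounded along a maximizing sequence for (23). Theorem 2 gives a unique maximizer $(d^*,\varepsilon^*)$, and its power is $P^*>0$ by the claim.

Let $\gamma=0$, and let $1+z^\circ(t)$ be the precision given one sample of energy $\varepsilon$ at time 0. By (3), a gap of length $t$ acts on each filter by
$$z\mapsto\frac{ze^{-2t}}{1+z(1-e^{-2t})}.$$
This map is increasing and subadditive. By induction and passage to the steady state, $u(t)-1\le\sum_{i\in\mathbb Z}z^\circ(t-id)$. The function $G(1+z)=\pi^{-1}\arctan\sqrt z$ is strictly concave and vanishes at zero, so
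$$\Phi(d,\varepsilon)<\int_{\mathbb R}G(1+z^\circ(t))\,dt\le\liminf_{d'\to\infty}\Phi(d',\varepsilon).$$
The last inequality follows by keeping only the nearest sample. Thus (23) is not attained, and $P^*=0$. This proves part 1.

**Powers at most $P^*$.** Let $0<P\le P^*$. Theorem 1 at prices $(0,\eta^*)$ gives the lower bound $Q_\gamma-\eta^*P$, both in (1) and on every finite horizon. Algorithm 1 attains it in (1).

A uniform schedule of power $P$ has gain rate $P\Phi/(c+\varepsilon)$. This equals $\eta^*P$ only at $(d^*,\varepsilon^*)$, whose power is $P^*$. The best uniform gain rate is attained, since $\Phi(d,Pd-c)/d$ tends to zero at both ends of $(c/P,\infty)$. This gives uniqueness at $P=P^*$ and strict inequality for $P<P^*$. ■

## V. Further Analytical Results

In this section, we derive two consequences for system design. The first shows that the duty-cycled regime is not confined to low powers.

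**Corollary 1** *For every $c>0$ and $\gamma\ne0$,*
$$P^*>\Big(\frac{\gamma^4}{32(4+\gamma^2)}\Big)^2 .$$
*Hence, at any fixed power, uniform sampling is strictly suboptimal for all sufficiently large $|\gamma|$.*

*Proof:* Use prices $(0,\eta^*)$, and let $(a,b)$ describe $(d^*,\varepsilon^*)$. Let $w_1$ correspond to $u=1+\gamma^2/4$, so that $e^{w_1}=\gamma^4/(8(4+\gamma^2))$.

For $w\le w_1$, (13) gives $X>\beta\ge4$. Hence $n>2\omega-\tau\omega=\omega+q\ge1$. On $I\cap(-\infty,w_1]$ we then have $Dg\ge ng\ge g$. We also have $D\chi>0$ there, because $D\ln k=\omega+q$. By (22), $a+b>w_1$.

Suppose that $a\le w_1-\ln4$. Then $g(a+r)\ge e^rg(a)$ for $r\le\ln4$, and $g(a+r)>0$ for $r\le b$. So (21) gives
$$\Psi>g(a)\Big[\operatorname{artanh}\frac{\sqrt3}2-\frac2{\sqrt3}\Big]>0,$$
a contradiction. Therefore $h-1=e^a>e^{w_1}/4$. Finally, $g(a)>0$ gives, with $U=U(h)$,
$$P^*=\frac{\Phi(d^*,\varepsilon^*)}{\eta^*d^*}\ge\frac{G(U)}{\eta^*}>\frac{U^2-1}2=U\sqrt{h^2-1}\ge(h-1)^2.\quad■$$

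The second consequence concerns the upper bound of [1, Corollary 3]. In our notation, this bound is
$$B(d)=\tfrac12e^{-\gamma^2/2}\sqrt{1-\Phi(d,Pd-c)/d},$$
where $\Phi$ is now computed with the MSE gain.

**Corollary 2** *For all $c,P>0$, $B$ has exactly one stationary point on $(c/P,\infty)$. It decreases strictly before this point and increases strictly after it.*

*Proof:* By (5), $\Phi=d(1-h)+\varepsilon/u_0$. With $C=\coth d$,
$$\partial_\varepsilon\Phi=\frac{1+\varepsilon[C-d(C^2-1)]}{u_0^3},\qquad\partial_d\Phi=(h-1)\Big[\frac{(h+1)(1+dC+d\varepsilon)}{u_0}-1\Big].$$
The first derivative is positive because $d<\sinh d\cosh d$. The second is positive because $dC>1$ and $hu_0(2+d\varepsilon)=(1+\varepsilon C)(2+d\varepsilon)>u_0^2$.

The function $\Gamma(d)=\Phi(d,Pd-c)/d$ is positive and tends to zero at both ends, so it has a stationary point. At any stationary point $d$, take $\theta=\partial_d\Phi>0$ and $\eta=\partial_\varepsilon\Phi>0$. Stationarity says that $\Gamma(d)=\theta+\eta P$. Hence $(d,Pd-c)$ is a critical point of $K$, with value $\eta c>0$.

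By Theorem 2, it is the unique maximizer of $K$. This gives $\Gamma(d')<\theta+\eta P=\Gamma(d)$ for every $d'\ne d$. So every stationary point is the strict global maximum of $\Gamma$, and the claim follows. ■

## VI. Conclusions

For exponential covariance and positive hardware energy, we have found the minimum LSE error probability over all deterministic schedules under a power constraint. At or above a critical power, the minimum is attained by uniform sampling with a unique period. Below it, the sensor should keep one fixed period and energy and reduce its active time, which is strictly better than any uniform schedule. The critical power is positive for every nonzero threshold, and it is determined by the two-variable problem (23). Observation-dependent schedules and other covariance functions lie outside these results.
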